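# Tangents and chords: a short proof of the semidefinite bounds on the quantum relative entropy of channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koßmann and Wilde showed that the relative entropy of two finite-dimensional quantum channels whose Choi matrices satisfy $\Gamma^{\mathcal N}\le\lambda\Gamma^{\mathcal M}$ can be approximated within $\varepsilon$, from below and from above, by semidefinite programs with $O(\sqrt{\lambda/\varepsilon})$ matrix variables. This paper gives a short, self-contained proof by reduction to one real variable. The two programs correspond to the tangent polygon and the chord polygon of $z\ln z$, and both convergence rates follow from $\ln y\le y-1$. The proof allows any feasible semidefinite constraint on the input. It also covers completely positive maps, once an additive term is corrected and the error is scaled by the normalization of the second map. For channels, it lowers the number of matrix variables to $O((1+\ln\lambda)/\sqrt\varepsilon)$.

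## I. Introduction

The quantum relative entropy [1] of positive semidefinite operators $\rho$ and $\sigma$ is

$$D(\rho\|\sigma):=\operatorname{tr}[\rho(\ln\rho-\ln\sigma)] \tag{1}$$

if $\ker\sigma\subseteq\ker\rho$, and $+\infty$ otherwise. Its extension to channels [2],

$$D(\mathcal N\|\mathcal M):=\sup_{\rho_{RA}}D\big(\mathcal N_{A\to B}(\rho_{RA})\,\big\|\,\mathcal M_{A\to B}(\rho_{RA})\big), \tag{2}$$

is a basic quantity in channel discrimination and in resource theories of channels. Koßmann and Wilde [3, Theorems III.1 and III.2] showed how to compute it in finite dimensions. If the Choi matrices obey $\Gamma^{\mathcal N}\le\lambda\Gamma^{\mathcal M}$, then two semidefinite programs (SDPs), each with $O(\sqrt{\lambda/\varepsilon})$ variables of the size of a Choi matrix, bound (2) from both sides with error $\varepsilon$. Energy constraints on the input are allowed.

Their proof starts from Frenkel's integral formula [4], in the form given by Jenčová [5], and applies two quadrature rules of Koßmann and Schwonnek [6]. The rate is imported from the convergence analysis of [6]. That analysis bounds the error of the upper rule, transfers the bound to the lower rule by a reflection argument, and counts the points of a recursively defined grid. The passage to channels then uses a restriction to invertible inputs, Sion's minimax theorem, and a further duality lemma. Girardi [7] and Yoeli and Gour [8] recently found short proofs of Frenkel's formula, which simplify the first step and leave the others as they are.

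The proof given here does not discretize an integral. A pair $\rho\le\lambda\sigma$ has the same relative entropy, and the same traces of positive parts, as a classical pair with likelihood ratio $z\in[0,\lambda]$. Hence every convex polygon close to $z\ln z$ yields an SDP close to (2). The programs of [3] are those of the tangent polygon and the chord polygon, and on an interval $[a,b]$ of the grid these differ by at most $(b-a)^2/b$. This one-line estimate replaces the whole convergence analysis. It treats both programs at once, holds down to $a=0$, and makes the grid explicit. A single application of SDP duality then gives both programs.

Several ingredients are known, and we prove them to keep the argument complete. The classical pair is the Riemann–Stieltjes distribution of Liu, Hirche, and Cheng [9]; a related construction is Heinävaara's tracial joint spectral measure [10], applied to relative entropy by Schmitt [11]. The eigenvalue count in Lemma III.1 is that of [7], and a similar one appears in [8]. The substitution that linearizes the dependence on the input is the one used in [3], and is familiar from SDPs for the diamond norm [12]. The coefficients come from [6], and we claim no novelty for estimating the error of a chord. Our account of [6] follows its first arXiv version and the description in [3]. The contribution here is the route from these ingredients to the two theorems, together with the improved count in Corollary IV.1.

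Section II fixes notation. Section III proves the lower and upper bounds and compares them with the statements in [3], which need a correction for maps that do not preserve the trace. Section IV improves the dependence on $\lambda$, and Section V concludes. The appendix contains two routine lemmas.

## II. Preliminaries and notation

All Hilbert spaces are finite-dimensional, and $\mathcal S(\mathcal H_A)$ is the set of states of system $A$. With $|\Gamma\rangle:=\sum_i|ii\rangle$, the Choi matrix of a completely positive map $\mathcal N_{A\to B}$ is $\Gamma^{\mathcal N}:=(\mathrm{id}\otimes\mathcal N)(|\Gamma\rangle\langle\Gamma|)$. Tensor factors $\mathbb 1_B$ are often omitted.

For Hermitian $X$, let $X_+$ be its positive part and $n_+(X)$ its number of positive eigenvalues. We use

$$\operatorname{tr}^+[X]:=\operatorname{tr}[X_+]=\max_{0\le P\le\mathbb 1}\operatorname{tr}[PX]. \tag{3}$$

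The count $n_+$ is monotone in the operator order, and by Sylvester's law of inertia it is invariant under invertible congruence [13]. For $G>0$ it follows that $n_+(X-vG)$ is the number of eigenvalues of $G^{-1/2}XG^{-1/2}$ above $v$, so that

$$\int_0^\infty n_+(X-vG)\,dv=\operatorname{tr}^+\big[G^{-1/2}XG^{-1/2}\big]. \tag{4}$$

We also use Slater's theorem [14, Sec. 5.9]: if a semidefinite minimization problem is strictly feasible and its Lagrange dual is feasible, then the two have the same value.

Finally, $\eta(z):=z\ln z$, with $\eta(0):=0$. The tangent to $\eta$ at $t>0$ is

$$T_t(z):=z\ln t+z-t .$$

## III. Main result: Semidefinite bounds from tangents and chords

Throughout this section, $\mathcal N_{A\to B}$ and $\mathcal M_{A\to B}$ are completely positive maps with

$$\mu\,\Gamma^{\mathcal M}\le\Gamma^{\mathcal N}\le\lambda\,\Gamma^{\mathcal M},\qquad 0\le\mu<\lambda<\infty. \tag{5}$$

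One may always take $\mu=0$, and [3] takes $\ln\lambda=D_{\max}(\Gamma^{\mathcal N}\|\Gamma^{\mathcal M})$, the smallest admissible value. Set $\tau:=\|\operatorname{tr}_B\Gamma^{\mathcal M}\|_\infty$, which equals $1$ when $\mathcal M$ is a channel.

The admissible inputs form a set

$$\mathcal K:=\{\rho_A\in\mathcal S(\mathcal H_A):\Phi(\rho_A)\le E\},$$

assumed nonempty, where $\Phi$ is a Hermiticity-preserving linear map and $E$ is Hermitian. Any finite family of affine semidefinite constraints has this form. An energy constraint is the scalar case $\Phi(\rho_A)=\operatorname{tr}[H\rho_A]$. As in [3], the quantity to be approximated is

$$c^\star:=\sup_{\rho_A\in\mathcal K}D\big(\rho_A^{1/2}\Gamma^{\mathcal N}\rho_A^{1/2}\,\big\|\,\rho_A^{1/2}\Gamma^{\mathcal M}\rho_A^{1/2}\big). \tag{6}$$

Without constraints, $c^\star=D(\mathcal N\|\mathcal M)$ by Lemma A.2.

### A. Preliminary reduction to one real variable

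**Lemma III.1 (A classical pair).** *Let $\rho,\sigma\ge0$ satisfy $\mu\sigma\le\rho\le\lambda\sigma$. There is a finite positive measure $\nu$ on $[\mu,\lambda]$ such that, for all real $p$ and $q$,*

$$\operatorname{tr}[p\rho+q\sigma]=\int(pz+q)\,d\nu(z), \tag{7}$$

$$\operatorname{tr}^+[p\rho+q\sigma]=\int(pz+q)_+\,d\nu(z), \tag{8}$$

$$D(\rho\|\sigma)=\int\eta(z)\,d\nu(z). \tag{9}$$

*Proof.* By (3), the function $f(s):=\operatorname{tr}^+[s\sigma-\rho]$ is convex. It vanishes for $s\le\mu$ and equals $\operatorname{tr}[s\sigma-\rho]$ for $s\ge\lambda$. Its right derivative is therefore the distribution function of a finite positive measure $\nu$ on $[\mu,\lambda]$, and

$$f(s)=\int(s-z)_+\,d\nu(z).$$

Taking $s\ge\lambda$ gives (7), and scaling gives (8) for $p<0$. The case $p>0$ follows from $X_+=X+(-X)_+$, and the case $p=0$ from (7).

For (9), we follow [7] and integrate

$$g(s,v):=n_+\big(\rho-s(\rho/\lambda+v\mathbb 1)\big)-n_+\big(\rho-s(\sigma+v\mathbb 1)\big)$$

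over $s,v>0$ in both orders. Tonelli's theorem applies because $\rho/\lambda\le\sigma$ makes $g\ge0$.

Integrate over $v$ first, using (4) with $G=s\mathbb 1$. Nothing is contributed by $s\ge\lambda$, so (7) and (8) give

$$\begin{aligned}\iint g&=\int_0^\lambda\frac{ds}{s}\Big((1-s/\lambda)\operatorname{tr}\rho-\operatorname{tr}^+[\rho-s\sigma]\Big)\\&=\int d\nu(z)\int_0^\lambda\Big(\frac{\min\{z,s\}}{s}-\frac z\lambda\Big)ds=\ln\lambda\,\operatorname{tr}\rho-\int\eta\,d\nu .\end{aligned} \tag{10}$$

Now integrate over $s$ first, using (4) with $X=\rho$:

$$\begin{aligned}\iint g&=\int_0^\infty\operatorname{tr}\Big[\rho\big((\rho/\lambda+v\mathbb 1)^{-1}-(\sigma+v\mathbb 1)^{-1}\big)\Big]dv\\&=\operatorname{tr}\big[\rho\,(\ln\sigma-\ln(\rho/\lambda))\big]=\ln\lambda\,\operatorname{tr}\rho-D(\rho\|\sigma).\end{aligned} \tag{11}$$

Here we applied $\int_0^\infty\big(\frac1{1+v}-\frac1{y+v}\big)dv=\ln y$ to the positive eigenvalues of $\sigma$ and $\rho/\lambda$. The kernels do not contribute, since $\rho$ vanishes on both. Comparing (10) with (11) proves (9). ∎

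By a *polygon* we mean a function written as

$$\phi(z)=p_0z+q_0+\sum_{k=1}^r(p_kz+q_k)_+ . \tag{12}$$

We attach to it the matrices $C_k:=p_k\Gamma^{\mathcal N}+q_k\Gamma^{\mathcal M}$ and two SDPs:

$$\sup_{\substack{\rho_A\in\mathcal K\\0\le Q_k\le\rho_A\otimes\mathbb 1_B}}\ \operatorname{tr}[\rho_AC_0]+\sum_{k=1}^r\operatorname{tr}[Q_kC_k], \tag{P}$$

$$\begin{aligned}\inf_{\substack{x\in\mathbb R,\ y\ge0\\N_0\ \text{Hermitian},\ N_1,\dots,N_r\ge0}}\quad&x+\operatorname{tr}[yE]\\\text{s.t.}\quad&N_k\ge C_k\quad(0\le k\le r),\\&x\mathbb 1_A+\Phi^\dagger(y)\ge\operatorname{tr}_B\Big[\sum_{k=0}^rN_k\Big].\end{aligned} \tag{D}$$

For an energy constraint, $y$ is a number and $\Phi^\dagger(y)=yH$. Lemma A.1 shows that (P) and (D) have the common value

$$V(\phi)=\sup_{\rho_A\in\mathcal K}\ \operatorname{tr}[\rho_AC_0]+\sum_{k=1}^r\operatorname{tr}^+\big[\rho_A^{1/2}C_k\rho_A^{1/2}\big].$$

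By (5), Lemma III.1 applies to the pair of operators in (6). Call the resulting measure $\nu_{\rho_A}$. Then

$$V(\phi)=\sup_{\rho_A\in\mathcal K}\int\phi\,d\nu_{\rho_A},\qquad c^\star=\sup_{\rho_A\in\mathcal K}\int\eta\,d\nu_{\rho_A}, \tag{13}$$

and $\nu_{\rho_A}$ has total mass $\operatorname{tr}[\rho_A\Gamma^{\mathcal M}]\le\tau$. It thus suffices to approximate $\eta$ by polygons on $[\mu,\lambda]$.

One estimate serves for both bounds. Let $S_{a,b}$ be the chord of $\eta$ over $[a,b]$, where $0\le a<b$. For $z\in[a,b]$,

$$T_b(z)\le\eta(z)\le S_{a,b}(z)\le T_b(z)+\frac{(b-a)^2}{b}. \tag{14}$$

The first two inequalities are convexity. For the third, the affine function $S_{a,b}-T_b$ vanishes at $b$, and its value at $a$ is $a\ln(a/b)+b-a\le(b-a)^2/b$ because $\ln y\le y-1$.

Fix a grid $\mu=t_0<t_1<\dots<t_r=\lambda$ and put

$$\Delta:=\max_{1\le k\le r}\frac{(t_k-t_{k-1})^2}{t_k}.$$

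Since $(b-a)^2/b\le4(\sqrt b-\sqrt a)^2$, we have

$$\Delta\le 4\lambda/r^2\quad\text{if the numbers }\sqrt{t_k}\text{ are equally spaced.} \tag{15}$$

For $\mu=0$ this grid is $t_k=\lambda k^2/r^2$.

### B. Lower bound from tangents

**Theorem III.2 (Lower bound).** *Assume (5) and $\mathcal K\neq\emptyset$. For $1\le k\le r$, let*

$$\alpha_k:=\ln(t_{k-1}/t_k),\qquad\beta_k:=t_k-t_{k-1},$$

*except that $\alpha_1=\beta_1:=0$ if $t_0=0$. Let $L$ be the value of (P) with*

$$C_0=(1+\ln\lambda)\Gamma^{\mathcal N}-\lambda\Gamma^{\mathcal M},\qquad C_k=\alpha_k\Gamma^{\mathcal N}+\beta_k\Gamma^{\mathcal M}.$$

*Then $c^\star-\tau\Delta\le L\le c^\star$. On the grid (15), the error is at most $\varepsilon$ once $r\ge2\sqrt{\tau\lambda/\varepsilon}$.*

*Proof.* We have $L=V(\ell)$ for the polygon

$$\ell(z):=T_\lambda(z)+\sum_{k:\,t_{k-1}>0}\big(T_{t_{k-1}}(z)-T_{t_k}(z)\big)_+ .$$

For fixed $z$, the function $t\mapsto T_t(z)$ increases up to $t=z$ and decreases afterwards. The sum therefore adds up the drops from the largest of the values $T_{t_k}(z)$ to the last one, and $\ell=\max_{t_k>0}T_{t_k}$. By (14), $\eta-\Delta\le\ell\le\eta$ on $[\mu,\lambda]$. Now apply (13) and (15). ∎

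### C. Upper bound from chords

**Theorem III.3 (Upper bound).** *Assume (5) and $\mathcal K\neq\emptyset$. Let $m_k$ be the slope of $S_{t_{k-1},t_k}$ for $1\le k\le r$, and let $m_{r+1}:=1+\ln\lambda$. Put*

$$w_k:=m_{k+1}-m_k,\qquad\gamma_k:=-w_k,\qquad\delta_k:=w_kt_k\qquad(1\le k\le r).$$

*Let $U$ be the value of (D) with*

$$C_0=(1+\ln\lambda)\Gamma^{\mathcal N}-\lambda\Gamma^{\mathcal M},\qquad C_k=\gamma_k\Gamma^{\mathcal N}+\delta_k\Gamma^{\mathcal M}.$$

*Then $c^\star\le U\le c^\star+\tau\Delta$. On the grid (15), the error is at most $\varepsilon$ once $r\ge2\sqrt{\tau\lambda/\varepsilon}$.*

*Proof.* Convexity of $\eta$ gives $w_k\ge0$, so $U=V(u)$ for the polygon

$$u(z):=T_\lambda(z)+\sum_{k=1}^rw_k\,(t_k-z)_+ .$$

It has $u(\lambda)=\eta(\lambda)$, and its slope on $[t_{j-1},t_j]$ is $m_{r+1}-\sum_{k\ge j}w_k=m_j$. Hence $u$ coincides with the chord of $\eta$ on every interval of the grid. By (14), $\eta\le u\le\eta+\Delta$ on $[\mu,\lambda]$. Now apply (13) and (15). ∎

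### D. Discussion

*Agreement with [3].* For channels, $\tau=1$, and every state $\rho_A$ satisfies

$$\operatorname{tr}[\rho_AC_0]=\ln\lambda+1-\lambda,\qquad\operatorname{tr}[\rho_A(\Gamma^{\mathcal N}-\Gamma^{\mathcal M})]=0 .$$

By Lemma A.1, neither value changes if we replace $C_0$ by $\Gamma^{\mathcal N}-\Gamma^{\mathcal M}$ and add $\ln\lambda+1-\lambda$ to the objective. This is the form in which [3] writes the programs.

The coefficients also agree. The numbers $\alpha_k$ and $\beta_k$ are those of [6]. The upper rule of [3], [6] integrates the piecewise linear interpolant of $\operatorname{tr}^+[s\sigma-\rho]$ against $ds/s$. It therefore gives the node $t_k$ the weight $\int_\mu^\lambda h_k(s)\,ds/s$, where $h_k$ is the hat function at $t_k$. Since $\eta''(s)=1/s$, integration by parts shows that this weight is $w_k$.

The particular grid used in [3] is covered as well. If $a>0$, then $\eta''\le1/a$ on $[a,b]$, so both the chord and the tangent at the nearer endpoint lie within $(b-a)^2/(8a)$ of $\eta$. For $\mu>0$ and steps $t_k-t_{k-1}\le\sqrt{8\varepsilon t_{k-1}}$, equation (13) thus gives error at most $\tau\varepsilon$ for each program.

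*Maps that do not preserve the trace.* The arXiv text of [3] keeps the constant $\ln\lambda+1-\lambda$ for arbitrary completely positive maps, and in that generality it must be changed. Take $\dim\mathcal H_A=\dim\mathcal H_B=1$, $\Gamma^{\mathcal N}=2$, $\Gamma^{\mathcal M}=1$, and $\lambda=2$. All positive parts vanish, so the programs printed there return $\ln2$, whereas $c^\star=2\ln2$. The matrix $C_0$ in Theorems III.2 and III.3 supplies the correct term. The factor $\tau$ is needed too: multiplying both maps by a positive constant leaves $\lambda$ unchanged and multiplies the errors by that constant.

## IV. Application: Logarithmic dependence on $\lambda$

For channels, $\nu_{\rho_A}$ has mean one as well as mass one. We can therefore afford a scalar error that grows linearly in $z$, which permits a much coarser grid.

**Corollary IV.1.** *Let $\mathcal N$ and $\mathcal M$ be channels with $\Gamma^{\mathcal N}\le\lambda\Gamma^{\mathcal M}$, let $\mathcal K\ne\emptyset$, and set $n:=\lceil\sqrt{8/\varepsilon}\,\rceil$. There is an explicit grid with $t_0=0$ and $r\le n+\lceil n\ln\lambda\rceil$ on which*

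$$L\le c^\star\le U\le L+\varepsilon .$$

*Proof.* Taking traces shows that $\lambda\ge1$. From the points $(k/n)^2$ with $0\le k\le n$ and $(1+2/n)^j$ with $j\ge1$, keep those below $\lambda$, and append $\lambda$. The bound on $r$ holds because $(1+2/n)^n\ge3>e$.

Let $z$ lie in an interval $[a,b]$ of this grid. If $b\le1$, then $(b-a)^2/b\le4/n^2$. If $a\ge1$, then $(b-a)^2/b\le4a/n^2\le4z/n^2$. Since $\ell\ge T_b$ and $u=S_{a,b}$ on $[a,b]$, inequality (14) gives

$$u(z)-\ell(z)\le4(1+z)/n^2 .$$

By (7), $\int(1+z)\,d\nu_{\rho_A}=2$. Hence (13) yields $U-L\le8/n^2\le\varepsilon$. ∎

Liu and Hayashi [15] observed that the count $O(\sqrt{\lambda/\varepsilon})$ grows exponentially with the number of parallel channel uses, since $\lambda$ is multiplicative. With Corollary IV.1, the number of matrix variables grows only linearly. The size of each matrix still grows exponentially.

## V. Conclusion

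We proved both theorems of Koßmann and Wilde by comparing $z\ln z$ with its tangents and chords. Noncommutativity enters only through one eigenvalue count and one SDP duality, and neither involves the grid. Equation (13) holds for every polygon, so designing further programs of this type, such as the smaller ones of Corollary IV.1, is a problem about a single real function.

## Appendix: Technical lemmas

**Lemma A.1.** *Let $C_0,\dots,C_r$ be Hermitian operators on $AB$, and let $\mathcal K\neq\emptyset$. Then (P) and (D) both have the value*

$$\sup_{\rho_A\in\mathcal K}\ \operatorname{tr}[\rho_AC_0]+\sum_{k=1}^r\operatorname{tr}^+\big[\rho_A^{1/2}C_k\rho_A^{1/2}\big].$$

*Proof.* The map $P\mapsto\rho_A^{1/2}P\rho_A^{1/2}$ sends $\{0\le P\le\mathbb 1\}$ onto $\{0\le Q\le\rho_A\otimes\mathbb 1_B\}$. Indeed, $\rho_A^{-1/2}Q\rho_A^{-1/2}$ is a preimage of $Q$, with the inverse taken on the support. The claim for (P) now follows from (3).

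In (D), attach multipliers $Q_k\ge0$ to the constraints $N_k\ge C_k$, and $\rho_A\ge0$ to the last constraint. The Lagrangian is

$$\sum_{k=0}^r\operatorname{tr}[Q_kC_k]+x(1-\operatorname{tr}\rho_A)+\operatorname{tr}\big[y(E-\Phi(\rho_A))\big]+\sum_{k=0}^r\operatorname{tr}\big[N_k(\rho_A\otimes\mathbb 1_B-Q_k)\big].$$

Its infimum over $x$, $y$, and the $N_k$ is finite exactly when $\rho_A\in\mathcal K$, $Q_0=\rho_A\otimes\mathbb 1_B$, and $Q_k\le\rho_A\otimes\mathbb 1_B$ for $k\ge1$. In that case it equals the objective of (P). Thus (P), which is feasible, is the dual of (D). Program (D) is strictly feasible: take $y=\mathbb 1$, take each $N_k$ to be a large multiple of $\mathbb 1$, and then take $x$ large. Slater's theorem completes the proof. ∎

The next lemma is the standard reduction of [2]. It serves only to identify (6) with (2).

**Lemma A.2.** *Assume (5). If $\mathcal K=\mathcal S(\mathcal H_A)$, then $c^\star=D(\mathcal N\|\mathcal M)$.*

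*Proof.* Since $\lambda\mathcal M-\mathcal N$ is completely positive, every pair of outputs in (2) satisfies $\rho\le\lambda\sigma$. A partial trace preserves traces and, by (3), does not increase $\operatorname{tr}^+$. By (11) and the first line of (10), it therefore does not increase the relative entropy of such a pair. So we may purify the input in (2).

A pure input has the form $(W\otimes\mathbb 1)|\Gamma\rangle$, where $\rho_A:=W^\dagger W$ is a state, and every state $\rho_A$ arises in this way. By the polar decomposition of $W$, the two outputs are the operators in (6), up to a common isometry on the support of $\rho_A$. Such an isometry leaves the relative entropy unchanged. ∎
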